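\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\LL}{\mathbb L}
\newcommand{\bP}{\overline P}
\newcommand{\bt}{\overline\theta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Natural Gradient Descent Learns the Square Root of the Feature Distribution\\
\small{and the choice of an optimum in the joint manifold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S\'anchez-L\'opez and Cerquides \cite{dsngd} train multinomial logistic regression by natural gradient steps in a manifold of joint distributions of features and class. The log-loss only sees the conditional distribution of the class. Every iterate therefore carries a feature distribution that the loss leaves undetermined. We ask what becomes of it.

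For discrete features with law $\bP(x)$ and learning rates $t^{-a}$, $0<a\le1/2$, we prove that on almost every run on which stochastic natural gradient descent (SNGD) learns the classifier, its feature distribution converges to the normalized $\sqrt{\bP(x)}$, whatever the starting point. With a constant learning rate $\gamma<2$ and slowly growing batches the limit is again explicit, and it moves from $\sqrt{\bP}$ to $\bP$ itself as $\gamma$ goes from $0$ to $2$. For general bounded features we prove that SNGD selects critical points of an optimal design criterion, and we find the exact range of polynomial schedules for which it does so. Finally, under the usual conditions on the learning rates, the iterates of discrete dual stochastic natural gradient descent (DSNGD) converge for every convergent dual sequence if and only if $\sum_t\gamma_t^{3/2}<\infty$.
\end{abstract}

\section{Introduction}

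Multinomial logistic regression (MLR) models the distribution of a class $\Y\in\{1,\dots,s\}$ given features $\X\in\Omega$. It is fitted by minimizing the expected log-loss under the distribution $\bP$ of the data. S\'anchez-L\'opez and Cerquides \cite{dsngd} pose this problem on an exponential family of joint distributions $P_\eta(x,y)$, where duality makes natural gradients cheap. If $G$ is the Fisher matrix of that family and $\nabla l_t$ is a stochastic gradient of the log-loss, the update is
\begin{equation}\label{eq:update}
\eta_{t+1}=\eta_t-\gamma_t\,G_{\zeta_t}^{-1}\,\nabla l_t(\eta_t).
\end{equation}
The choice $\zeta_t=\eta_t$ gives Amari's SNGD \cite{amari98}. In DSNGD, $\zeta_t$ is a separate convergent sequence. The suggestion in \cite{dsngd} is to take a maximum a posteriori (MAP) estimate of the joint distribution, with the expectation that $\eta_t$ and $\zeta_t$ will then approach each other.

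However, the optimum is not a point. All joint distributions with the right conditional $P(\Y\mid\X)$ have the same risk, and they form a submanifold $\M$ of positive dimension. The position along $\M$ is invisible to the loss, but it determines the metric, and hence every later step of SNGD. Two questions follow:
\begin{enumerate}
\item[i)] Which point of $\M$ does SNGD choose?
\item[ii)] Does DSNGD choose a point at all, and does its metric approach that of SNGD?
\end{enumerate}

One might guess that the feature distribution stays where it started, as it does for the natural gradient flow with discrete features, or that it approaches the true one. For slowly decreasing learning rates both guesses are wrong. With discrete features the limit is
\begin{equation}\label{eq:sqrt}
P_{\eta_\infty}(x,y)=\frac{\sqrt{\bP(x)}}{\sum_{x'}\sqrt{\bP(x')}}\;\bP(y\mid x).
\end{equation}
The coordinates that the loss ignores accumulate squared gradients, so SNGD acquires the scaling of AdaGrad \cite{adagrad} by itself. Among all optima, \eqref{eq:sqrt} is the one whose metric gives the smallest asymptotic excess risk at the given learning rates.

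Section \ref{sec:related} reviews earlier work and Section \ref{sec:optima} describes $\M$. Question i) is answered in Section \ref{sec:discrete} for discrete features and in Section \ref{sec:general} for bounded ones. Section \ref{sec:dual} answers question ii).

\section{Related work}\label{sec:related}

\subsection{Natural gradient in the joint manifold}

Masegosa \cite{masegosa} trains joint exponential families with discriminative losses by natural gradient steps in the expectation parameters. Such steps are mirror descent steps \cite{raskutti}, and they keep the mean of the feature statistic exactly constant. Update \eqref{eq:update} is additive in the natural parameters, and this is the source of the motion studied here.

Theorem 5 of \cite{dsngd} states that discrete DSNGD converges to the optimum. It is deduced from a result that assumes a unique minimum, and the argument gives convergence of the risk. Theorem \ref{thm:dual} below decides when the iterates converge.

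\subsection{Drift along a manifold of minimizers}

Noise is known to move stochastic gradient descent along a manifold of minimizers \cite{blanc}. Li, Wang and Arora \cite{lwa}, building on Katzenberger \cite{katz}, describe this motion by a limiting stochastic differential equation. Li, Wen and Lyu \cite{lwl} extend the description to Adam and to other methods preconditioned by past gradients. These are approximations in distribution over $O(\gamma^{-2})$ steps as $\gamma\to0$. For large learning rates and label noise, Damian, Ma and Lee \cite{dml} found the regularizer $-\frac1{2\gamma}\tr\log(I-\frac\gamma2\nabla^2L)$, and proved that with high probability some iterate comes near an approximate stationary point of the regularized loss. Our potential $\Phi_\gamma$ has the form of their regularizer.

Those works allow curved manifolds, and the drift they find comes from the variation of the Hessian. Here $\M$ is affine, and the Hessian and the law of the gradient noise are constant along it, so their regularizers are constant. Our drift comes from the metric alone. Our conclusions also differ in kind, since they concern the limit of a single infinite run. Theorem \ref{thm:discrete} needs neither a good starting point nor any bound on the motion along $\M$.

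\subsection{Self-tuned learning rates}

For scale invariant losses, the norm of the weights accumulates squared gradients and tunes a scalar learning rate \cite{wngrad,all}. Section \ref{sec:discrete} uses a related monotone quantity for each feature value. The rule $p\propto\sqrt{\bP}$ is an instance of Neyman's optimal allocation \cite{neyman}. To our knowledge, it had not been observed that natural gradient descent finds it.

\subsection{Almost supermartingales}

Besides standard martingale inequalities we use the following result. Throughout, $\E_t$ is the expectation conditional on $\F_t$.

\begin{theorem}[Robbins--Siegmund \cite{rs}]\label{thm:rs}
Let $U_t,a_t,c_t\ge0$ be $\F_t$-measurable, with $\E_tU_{t+1}\le U_t+a_t-c_t$. Almost surely on $\{\sum_ta_t<\infty\}$, $U_t$ converges and $\sum_tc_t<\infty$.
\end{theorem}

\section{The manifold of optima}\label{sec:optima}

\subsection{The joint model}

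Let $s\ge2$ and $d\ge1$. Let $\nu$ be a finite measure on $\Omega$ and $T:\Omega\to\R^d$ a bounded statistic. The joint densities are
\[
P_\eta(x,y)=\exp\big(\alpha_y+T(x)^\intercal\beta_y-F(\eta)\big),\qquad\alpha_s=0,
\]
and $G_\eta=\nabla^2F(\eta)$. We assume that $\bP(y\mid x)>0$ for all $x,y$, and that $T$ is not concentrated on an affine hyperplane under either $\nu$ or $\bP$. The \emph{discrete case} is that of \cite{dsngd}: $\Omega=\{1,\dots,m\}$ with $m\ge2$, and $T$ consists of the indicators of $1,\dots,m-1$. The model then contains all positive joint distributions.

Update \eqref{eq:update} is invariant under linear changes of coordinates, so we write
\[
\eta=(\theta,v),\qquad\theta=(\alpha_y,\beta_y-\beta_s)_{y<s},\qquad v=\beta_s .
\]
The log-loss $l=-\log P_\eta(y\mid x)$ depends only on $\theta$, and its derivatives of each positive order are bounded. A nonzero direction in $\theta$ changes the scores of the classes unequally with positive probability. Hence the risk $\LL(\theta)=\E_{\bP}\,l$ is coercive and has a positive definite Hessian. It has a unique minimum $\bt$, and the matrices
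\[
H=\nabla^2\LL(\bt),\qquad\Sigma=\E_{\bP}\big[\nabla l(\bt)\nabla l(\bt)^\intercal\big]
\]
are positive definite. They are equal when the conditional model is well specified, as it is in the discrete case. The set of optima is $\M=\{\bt\}\times\R^d$.

\subsection{The update}

The algorithm starts at a time $t_0\ge1$. At time $t$ it draws a fresh batch of $b_t$ independent samples from $\bP$, and $g_t$ is the batch average of $\nabla_\theta l(\theta_t)$. Thus $\nabla l_t=(g_t,0)$. The earlier batches generate $\F_t$, and $\zeta_t$ is $\F_t$-measurable. The schedules $\gamma_t>0$ and $b_t$ are deterministic. We write
\[
\eps_t=\gamma_t^2/b_t,\qquad z_t=\theta_t-\bt,\qquad V(\theta)=\LL(\theta)-\LL(\bt),\qquad V_t=V(\theta_t),
\]
and $\Delta a_t=a_{t+1}-a_t$ for any sequence. If $W(\eta)$ is the $\theta\theta$ block of $G_\eta^{-1}$, then $\Delta\theta_t=-\gamma_tW(\zeta_t)g_t$.

In \cite{dsngd} the DSNGD direction is given in dual coordinates. By the chain rule it equals
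\[
G_\zeta^{-1}\sum_{y'}\big(P_\eta(y'\mid x)-\delta_{y'=y}\big)\nabla_\zeta\log P_\zeta(x,y').
\]
The coefficients add up to zero, so $\nabla F(\zeta)$ cancels and the sum is $\nabla l(\eta)$. Hence \eqref{eq:update} with $b_t=1$ is exactly their algorithm.

\subsection{The potential}

Let $\mu(\eta)=\nabla_vF(\eta)=\E_{P_\eta}T$. For fixed $\theta$, the feature marginals form a minimal exponential family with natural parameter $v\in\R^d$. Its mean map is a diffeomorphism onto the interior $\mathcal O$ of the convex support of $T$ \cite[Theorem 3.6]{brown}, and $\mathcal O$ does not depend on $\theta$. So $(\theta,\mu)$ are global coordinates, the mixed coordinates of \cite{amari16}.

\begin{proposition}\label{prop:step}
Let $\eta'=\eta-G_\eta^{-1}(g,0)$. Uniformly for $\eta$ and $g$ in compact sets,
\[
\mu(\eta')-\mu(\eta)=-\tfrac12\nabla_v\big(g^\intercal W(\eta)g\big)+O(|g|^3).
\]
\end{proposition}

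Thus an SNGD step conserves $\mu$ to first order. To second order it moves towards points where the same gradient would produce a shorter step in the Fisher metric. Averaging this effect leads to the following function.

\begin{definition}[Potential]
With $W=W(\bt,v)$, let
\[
\Phi_0(v)=\tr(W\Sigma),\qquad\Phi_\gamma(v)=-\frac2\gamma\log\det\Big(I-\frac\gamma2WH\Big)\quad(\gamma>0).
\]
The \emph{stable set} $\mathcal U_\gamma$ consists of the $v$ for which all eigenvalues of $\gamma WH$ are less than $2$. Outside it, $\Phi_\gamma=\infty$. Note that $\mathcal U_0=\R^d$.
\end{definition}

The matrix $W$ is the Cram\'er--Rao bound for estimating $\theta$ from samples of $P_\eta$. So $\Phi_0$ is a linear criterion of optimal design, in which the feature distribution of $P_\eta$ is the design.

\begin{proposition}\label{prop:coercive}
The sublevel sets of $\Phi_\gamma$ are compact subsets of $\mathcal U_\gamma$.
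\end{proposition}

Both propositions are proved in Appendix \ref{app:geometry}.

\section{Discrete SNGD and the square root law}\label{sec:discrete}

Consider the discrete case. Put $p_t(x)=P_{\eta_t}(x)$ and $q_t(y\mid x)=P_{\eta_t}(y\mid x)$. If $\widehat P_t$ is the empirical law of the batch, let
\[
r_t(x,y)=\widehat P_t(x,y)-\widehat P_t(x)\,q_t(y\mid x),\qquad\text{so that }\sum_yr_t(x,y)=0 .
\]
A tangent vector is a function $f(x,y)$ added to the log-density, up to a constant. The batch loss has derivative $-\sum r_tf$ in this direction, and $\sum r_tf=\operatorname{Cov}_{P_\zeta}(r_t/P_\zeta,f)$. Since the Fisher metric is the covariance, update \eqref{eq:update} reads
\begin{equation}\label{eq:w}
w_{t+1}(x,y)=w_t(x,y)\,e^{u_t(x,y)},\qquad u_t=\gamma_t\,r_t/P_{\zeta_t}.
\end{equation}
Here $w_{t_0}=P_{\eta_{t_0}}$ and $P_{\eta_t}=w_t/Z_t$, where $w_t(x)=\sum_yw_t(x,y)$ and $Z_t=\sum_xw_t(x)$. For SNGD, $\sum_yq_t(y\mid x)u_t(x,y)=0$. By Jensen's inequality, \emph{every mass $w_t(x)$ is then nondecreasing in $t$}.

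\subsection{Example}

Let $s=m=2$ and $b_t=1$, and suppose that $q_t(\cdot\mid x)=(\frac12,\frac12)$. If $(x,1)$ is observed, SNGD has $u_t(x,\cdot)=(h,-h)$ with $h=\gamma_tZ_t/w_t(x)$. The mass of $x$ is multiplied by $\cosh h$ and the other mass is unchanged. For small $h$,
\[
w_{t+1}(x)^2-w_t(x)^2\approx w_t(x)^2h^2=\gamma_t^2Z_t^2 .
\]
The right side does not depend on $x$. So it is $w_t(x)^2$, and not $w_t(x)$, that counts the visits to $x$. If $\bP(\X=1)=0.9$, the theorem below gives $p_t(1)\to3/4$. With growing batches and a constant learning rate, the limit is about $0.80$ for $\gamma=1$ and about $0.87$ for $\gamma=1.8$.

\subsection{The limit of the feature distribution}

For $0\le\gamma<2$ define
\begin{equation}\label{eq:pgamma}
p^\gamma(x)=\frac{\gamma\bP(x)+\sqrt{\gamma^2\bP(x)^2+8\lambda\bP(x)}}4 ,
\end{equation}
where $\lambda>0$ makes the sum over $x$ equal to one. There is exactly one such $\lambda$, because the sum increases from $\gamma/2$ to infinity. Equivalently,
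\begin{equation}\label{eq:lambda}
p^\gamma(x)\big(2p^\gamma(x)/\bP(x)-\gamma\big)=\lambda\qquad\text{for all }x .
\end{equation}
We have $p^0\propto\sqrt{\bP}$. Since $p^\gamma(x)>\frac\gamma2\bP(x)$, the total variation distance from $p^\gamma$ to the true feature distribution is at most $1-\gamma/2$.

\begin{theorem}\label{thm:discrete}
Run discrete SNGD from any point, and assume
\begin{align*}
\textbf{S.1}\quad&\gamma_t\text{ is nonincreasing with limit }\gamma\in[0,2),\text{ and }b_t\text{ is nondecreasing},\\
\textbf{S.2}\quad&\textstyle\sum_t\eps_t=\infty\text{ and }\eps_t\log t\to0 .
\end{align*}
Then, almost surely on the event $\{\theta_t\to\bt\}$,
\[
P_{\eta_t}(x,y)\longrightarrow p^\gamma(x)\,\bP(y\mid x).
\]
\end{theorem}

For $\gamma$ near $2$, training on the conditional loss alone therefore recovers almost the true joint distribution. Section \ref{sec:general} shows, for every $\gamma\in[0,2)$, that the event in the theorem can be given probability arbitrarily close to one.

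The proof rests on an energy balance, proved in Appendix \ref{app:balance}. It requires no lower bound on $p_t(x)$, so it remains valid if the iterates leave the stable set.

\begin{proposition}\label{prop:balance}
Assume \textbf{S.1} and \textbf{S.2}, and let $A_N=(s-1)\sum_{t<N}\eps_tZ_t^2$. Almost surely on $\{\theta_t\to\bt\}$, we have $Z_N\to\infty$, $Z_{N+1}/Z_N\to1$ and, for every $x$,
\begin{equation}\label{eq:balance}
\frac{w_N(x)^2}{\bP(x)}-\gamma\sum_{t<N}Z_t\,\Delta w_t(x)=A_N+o(Z_N^2).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
Fix a run on which Proposition \ref{prop:balance} holds. We use the total mass as a clock. Let $\mathsf w_x$ be the piecewise linear function through $(0,0)$ and the points $(Z_t,w_t(x))$. These functions are nondecreasing and $\sum_x\mathsf w_x(\tau)=\tau$, so they are $1$-Lipschitz. Every sequence of times tending to infinity therefore has a subsequence $n_j$ along which
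\[
\mathsf w_x(Z_{n_j}\tau)/Z_{n_j}\longrightarrow\omega_x(\tau)
\]
locally uniformly on $[0,\infty)$, for all $x$. Since $p_{n_j}(x)\to\omega_x(1)$, it suffices to prove that $\omega_x(\tau)=\tau p^\gamma(x)$.

Because $Z_{t+1}/Z_t\to1$, the sum in \eqref{eq:balance} is $\int_0^{Z_N}\sigma\,d\mathsf w_x(\sigma)+o(Z_N^2)$. For the same reason, given $\tau>0$, there are times $N_j$ with $Z_{N_j}/Z_{n_j}\to\tau$. Dividing \eqref{eq:balance} by $Z_{n_j}^2$ gives
\[
\frac{\omega_x(\tau)^2}{\bP(x)}-\gamma\int_0^\tau\sigma\,d\omega_x(\sigma)=\lim_j\frac{A_{N_j}}{Z_{n_j}^2}=:B(\tau).
\]
The function $B$ is nondecreasing and does not depend on $x$. So, for almost every $\tau$,
\begin{equation}\label{eq:ode}
\big(2\omega_x/\bP(x)-\gamma\tau\big)\,\omega_x'=B'\ge0\qquad\text{for all }x .
\end{equation}

We claim that $B'>0$ almost everywhere. Where $B'=0$, each $x$ has either $\omega_x'=0$ or $\omega_x=\gamma\bP(x)\tau/2$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence, almost everywhere on $\{B'=0\}$, we get $1=\sum_x\omega_x'\le\gamma/2$. As $\gamma<2$, this set is null.

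Both factors in \eqref{eq:ode} are therefore positive. By \eqref{eq:lambda}, the first factor exceeds $\lambda\tau/p^\gamma(x)$ exactly when $\omega_x>\tau p^\gamma(x)$. Consequently
\[
\big(\omega_x-\tau p^\gamma(x)\big)\Big(\frac{\omega_x'}{p^\gamma(x)}-\frac{B'}{\lambda\tau}\Big)\le0 .
\]
Sum over $x$. Since $\sum_x(\omega_x-\tau p^\gamma(x))=0$, the term $B'/(\lambda\tau)$ may then be replaced by $1$. The resulting inequality says that the locally Lipschitz function
\[
\sum_x\big(\omega_x(\tau)-\tau p^\gamma(x)\big)^2/p^\gamma(x)
\]
is nonincreasing. It vanishes at $\tau=0$, and so it vanishes everywhere.
\end{proof}

\section{Convergence of SNGD with general features}\label{sec:general}

We return to bounded features, discrete or continuous, and use the schedules
\[
\gamma_t=\gamma_1t^{-a},\qquad b_t=\lceil t^\kappa\rceil,\qquad0\le a<1,\quad\kappa\ge0,\quad a+\kappa>0 .
\]
Let $\gamma=\lim\gamma_t$. When $a=0$ we assume that $\Sigma=H$. When $a>0$ the model may be misspecified. Starting at a large $t_0$ amounts to the usual offset in the schedule. Note that $\sum\eps_t=\infty$ exactly when $2a+\kappa\le1$.

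\begin{theorem}\label{thm:general}
Let $K\subset\mathcal U_\gamma$ be compact and $\delta>0$. Let $R>0$ be arbitrary if $a>0$, and small enough if $a=0$. For all large $t_0$, SNGD started at any point with $|z_{t_0}|\le R$ and $v_{t_0}\in K$ satisfies the following with probability at least $1-\delta$. The iterates are bounded, $\theta_t\to\bt$, and:
\begin{enumerate}
\item[(a)] If $2a+\kappa\le1$, then $\Phi_\gamma(v_t)$ has a finite limit and every accumulation point of $v_t$ is a critical point of $\Phi_\gamma$. If the critical points are isolated, $\eta_t$ converges.
\item[(b)] If $2a+\kappa>1$, then $\eta_t$ converges and $|\mu(\eta_\infty)-\mu(\eta_{t_0})|\le\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:general}. In case (b) the limit remembers the starting point, so the first condition in \textbf{S.2} cannot be dropped. For vanishing learning rates, case (a) becomes a global dichotomy.

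\begin{corollary}
Let $a>0$ and $2a+\kappa\le1$. For any starting time and point, almost surely either $|\eta_t|\to\infty$, or $\eta_t$ is bounded, $\theta_t\to\bt$ and conclusion (a) holds.
\end{corollary}

\begin{proof}
Let $E$ be the second alternative. Suppose that $\eta_t$ visits some ball of integer radius infinitely often. By the Markov property and Theorem \ref{thm:general}, $\Pr(E\mid\F_t)\ge1/2$ at all late visits. By L\'evy's zero--one law, $\Pr(E\mid\F_t)$ tends to the indicator of $E$. Hence $E$ occurs.
\end{proof}

In the discrete case, take as coordinates the marginal $p$ and the log-odds of each conditional. On $\M$ the Fisher matrix is block diagonal, with block $p(x)I_x$ for the conditional at $x$, where $I_x$ is the Fisher matrix of $\bP(\cdot\mid x)$. The corresponding block of $H$ is $\bP(x)I_x$. So $WH$ has eigenvalues $\bP(x)/p(x)$, each repeated $s-1$ times, and
\begin{equation}\label{eq:phidiscrete}
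\Phi_0=(s-1)\sum_x\frac{\bP(x)}{p(x)},\qquad
\Phi_\gamma=-\frac{2(s-1)}\gamma\sum_x\log\Big(1-\frac{\gamma\bP(x)}{2p(x)}\Big).
\end{equation}
The stable set is $\{p>\gamma\bP/2\}$, which is nonempty exactly when $\gamma<2$. The Lagrange condition is \eqref{eq:lambda}. Thus $p^\gamma$ is the only critical point, and it is the minimum.

For other features there can be several minima. Let $s=2$, let $\Omega$ have twelve points with counting measure, let $T$ take the values $-1,0,1$ on $1,10,1$ of them, and let $\bP$ be uniform. Then $\bt=0$ and
\[
\Phi_0(v)=1+\frac{1/6+\mu^2}{\operatorname{Var}_{P_\eta}T}=1+\frac{7\cosh^2v+10\cosh v+19}{6(5\cosh v+1)} .
\]
The true distribution, $v=0$, is a local maximum between two symmetric minima.

\section{Comparison with DSNGD}\label{sec:dual}

\subsection{The excess risk}

The next result shows how the choice of optimum affects the classifier. It is a quadratic strong law of the kind studied by Pelletier \cite{pelletier}. A short proof is given in Appendix \ref{app:risk}.

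\begin{proposition}\label{prop:risk}
Let $b_t=1$, $\gamma_t\to0$ and $\sum\gamma_t^2=\infty$. Almost surely on the event that $\theta_t\to\bt$ and $\zeta_t$ has a limit $\zeta$,
\[
\frac{\sum_{t<N}\gamma_t\big(\LL(\theta_t)-\LL(\bt)\big)}{\sum_{t<N}\gamma_t^2}\longrightarrow\frac14\tr\big(W(\zeta)\Sigma\big).
\]
\end{proposition}

For $\zeta\in\M$ the limit is $\Phi_0/4$. Take discrete features and $\gamma_t=\gamma_1t^{-a}$ with $0<a\le1/2$. The MAP sequence tends to $\bP$, whereas SNGD tends to \eqref{eq:sqrt}. The two limiting metrics agree only if $\bP(x)$ is uniform. By \eqref{eq:phidiscrete}, the limits in Proposition \ref{prop:risk} are
\[
\frac{s-1}4\,m\quad\text{for DSNGD with MAP},\qquad
\frac{s-1}4\Big(\sum_x\sqrt{\bP(x)}\Big)^2\quad\text{for SNGD}.
\]
The second is the minimum over $\M$. For $\bP(x)\propto x^{-2}$ it is of order $s\log^2m$, against $sm$ for the first. DSNGD attains it too if the feature marginal of the MAP estimate is replaced by its normalized square root, which keeps the cost of an iteration linear. This comparison is at equal learning rates, and it does not concern the initial transient.

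\subsection{Convergence of the iterates}

\begin{theorem}\label{thm:dual}
Consider discrete DSNGD with $b_t=1$ and nonincreasing learning rates such that $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.
\begin{enumerate}
\item[(a)] If $\sum\gamma_t^{3/2}<\infty$, then $\eta_t$ converges almost surely to a point of $\M$ for every almost surely bounded dual sequence.
\item[(b)] If $\sum\gamma_t^{3/2}=\infty$, there is a dual sequence with $P_{\zeta_t}\to\bP$ for which $\theta_t\to\bt$ but $|\eta_t|\to\infty$, almost surely.
\end{enumerate}
\end{theorem}

For $\gamma_t=t^{-a}$ with $1/2<a\le1$, convergence of the iterates is thus guaranteed exactly when $a>2/3$.

\begin{proof}
For a bounded dual sequence, Taylor's inequality gives
\begin{equation}\label{eq:descent}
\E_tV_{t+1}\le V_t-c_t\gamma_t|\nabla\LL(\theta_t)|^2+C_t\gamma_t^2,
\end{equation}
where $c_t,C_t$ are $\F_t$-measurable, $\inf c_t>0$ and $\sup C_t<\infty$. As in \cite{dsngd}, Theorem \ref{thm:rs} yields $V_t\to0$, and hence $\theta_t\to\bt$.

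(a) Let $U_t=\sqrt{\gamma_t+V_t}$. By \eqref{eq:descent} and concavity,
\[
\E_tU_{t+1}\le U_t-\frac{c_t\gamma_t|\nabla\LL(\theta_t)|^2}{2U_t}+\frac{C_t}2\gamma_t^{3/2}.
\]
So $\sum\gamma_t|\nabla\LL(\theta_t)|^2/U_t<\infty$ by Theorem \ref{thm:rs}. Near $\bt$ we have $V\le C|\nabla\LL|^2$. For large $t$, therefore, either $|\nabla\LL(\theta_t)|\le\sqrt{\gamma_t}$ or $U_t\le C|\nabla\LL(\theta_t)|$. It follows that $\sum\gamma_t|\nabla\LL(\theta_t)|<\infty$, so the drift of $\eta_t$ is absolutely summable. Its martingale part converges because $\sum\gamma_t^2<\infty$.

(b) Let $e_t=q_t(\cdot\mid1)-\bP(\cdot\mid1)$ and $\delta_t=(2+\sum_{i\le t}\gamma_i|e_i|_1)^{-1}$. Define
\[
P_{\zeta_t}(x,y)=\frac{\bP(x,y)}{k_t\big(1-\delta_t\,\mathbf 1_{x=1}\operatorname{sign}e_t(y)\big)},
\]
where $k_t\in[2/3,2]$ normalizes. The sequence $\zeta_t$ lies in a fixed compact set, so $\theta_t\to\bt$.

We first show that $\sum\gamma_t|e_t|=\infty$. By \eqref{eq:w}, $|\Delta e_t|\le C\gamma_t$ and $|\E_t\Delta e_t|\le C(\gamma_t|e_t|+\gamma_t^2)$. For large $t$ we also have $\E_t|\Delta e_t|^2\ge c\gamma_t^2$, since observing $(1,y)$ raises $q_t(y\mid1)$ by an amount of order $\gamma_t$. The function $\phi_t(e)=\sqrt{\gamma_t+|e|^2}$ is $1$-Lipschitz and its Hessian is at least $\gamma_t\phi_t^{-3}I$. Hence, for large $t$,
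\begin{align*}
\E_t\big[\phi_t(e_{t+1})-\phi_t(e_t)\big]
&\ge c\gamma_t^{3/2}\mathbf 1_{|e_t|\le\sqrt{\gamma_t}}-C\gamma_t|e_t|-C\gamma_t^2\\
&\ge c\gamma_t^{3/2}-(C+c)\gamma_t|e_t|-C\gamma_t^2 .
\end{align*}
The terms $\phi_t(e_{t+1})-\phi_t(e_t)$ have bounded partial sums, because $0\le\phi_t-\phi_{t+1}\le\sqrt{\gamma_t}-\sqrt{\gamma_{t+1}}$. They are $O(\gamma_t)$, so replacing them by their conditional expectations changes these sums by a convergent martingale. Since $\sum\gamma_t^{3/2}=\infty$, the claim follows.

Thus $\delta_t\to0$ and $P_{\zeta_t}\to\bP$. Moreover $\sum\delta_t\gamma_t|e_t|_1=\infty$, by the Abel--Dini theorem. Now consider
\[
J_t=\sum_y\bP(y\mid1)\log w_t(1,y)-\sum_y\bP(y\mid2)\log w_t(2,y),
\]
which is a linear function of $\eta_t$. Since $\sum_yr_t(x,y)=0$, equation \eqref{eq:w} gives
\[
\Delta J_t=-\frac{k_t\delta_t\gamma_t}{\bP(\X=1)}\sum_yr_t(1,y)\operatorname{sign}e_t(y),\qquad
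\E_t\Delta J_t=k_t\delta_t\gamma_t|e_t|_1 .
\]
The martingale part of $J_t$ converges, so $J_t\to\infty$.
\end{proof}

\section{Conclusion and future work}

The feature distribution carried by SNGD is absent from the loss, but the algorithm trains it all the same. When $\sum\gamma_t^2/b_t$ diverges, the second order effect of the steps drives it to the critical set of an optimal design criterion. For discrete features the limit is unique and explicit, and it runs from $\sqrt{\bP}$ to $\bP$ as the limiting learning rate runs from $0$ to $2$. In that regime the MAP dual sequence does not reproduce the metric of SNGD unless the features are uniform. Under the classical conditions on the learning rates, convergence of the DSNGD iterates for every dual sequence requires $\sum\gamma_t^{3/2}<\infty$.

Some points remain open. For general features we have not shown that critical points other than local minima are avoided. We have not treated unbounded statistics, or constant learning rates under misspecification. It would also be useful to know whether the potential has a single critical point for naive Bayes models.

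\begin{appendices}
\appendixpage

\section{Proofs of Propositions \ref{prop:step} and \ref{prop:coercive}}\label{app:geometry}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Let $h=\eta'-\eta$. Since $\mu_i=\partial_{v_i}F$,
\[
\mu_i(\eta')-\mu_i(\eta)=(G_\eta h)_{v_i}+\tfrac12h^\intercal(\partial_{v_i}G_\eta)h+O(|h|^3).
\]
The first term vanishes because $G_\eta h=-(g,0)$. The second equals $-\frac12g^\intercal(\partial_{v_i}W)g$, because $\partial(G^{-1})=-G^{-1}(\partial G)G^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coercive}]
For $\gamma>0$, $\Phi_\gamma$ tends to infinity at the boundary of $\mathcal U_\gamma$ and is at least $\tr(WH)$. So for every $\gamma\ge0$ it suffices to show that $\|W(\bt,v)\|\to\infty$ as $|v|\to\infty$.

Let $S$ be the compact support of the image of $\nu$ under $T$. Put $u=v/|v|$ and $h(u)=\max_{\tau\in S}u^\intercal\tau$. The feature density at $(\bt,v)$ is proportional to $e^{v^\intercal T}$ times a fixed function that is bounded away from $0$ and $\infty$. For each $\delta>0$, the balls of radius $\delta/2$ centred in $S$ have masses bounded below. Hence
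\[
P_\eta\big(u^\intercal T<h(u)-\delta\big)\le C_\delta e^{-\delta|v|/2}.
\]
The variance of the bounded function $\mathbf 1_{y=1}(u^\intercal T(x)-h(u))$ therefore tends to zero. This variance is $\phi^\intercal G_{\theta\theta}\phi$ for a vector $\phi$ with $|\phi|\ge1$. The claim follows from $W\succeq G_{\theta\theta}^{-1}$.
\end{proof}

\section{Proof of Proposition \ref{prop:balance}}\label{app:balance}

\begin{proof}
Fix $x$ and omit it from the notation. Thus $w_t=w_t(x)$, while $q_t,r_t,u_t$ are vectors indexed by $y$. Put
\[
\bar p=\bP(x),\quad\bar q=\bP(\cdot\mid x),\quad e_t=q_t-\bar q,\quad h_t=\frac{\gamma_tZ_t}{w_t},\quad
\langle f,f'\rangle=\sum_y\frac{f(y)f'(y)}{\bar q(y)},
\]
and let $\|\cdot\|$ be the associated norm. Then $u_t=h_tr_t/q_t$ and $r_t=-\bar pe_t+\xi_t$. Given $\F_t$, the noise $\xi_t$ is an average of $b_t$ independent, centred, uniformly bounded vectors. All asymptotic statements below are made on $\{\theta_t\to\bt\}$, where
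\begin{equation}\label{eq:var}
b_t\,\E_t\|\xi_t\|^2\longrightarrow\bar p\sum_y(1-\bar q(y))=(s-1)\bar p .
\end{equation}

\emph{Step 1: one iteration.} The vector $u_t$ differs from $\Delta\log q_t$ by a constant, and its mean under $q_t$ is zero. Hence $u_t\to0$, even if $h_t$ is unbounded. Expanding the exponential in \eqref{eq:w},
\[
\frac{\Delta w_t}{w_t}=\big(\tfrac12+o(1)\big)h_t^2\|r_t\|^2,\qquad
\Delta e_t=h_tr_t+O\big(h_t^2\|r_t\|^2\big).
\]
As this holds for every $x$, we get $Z_{t+1}/Z_t\to1$. We also get
\begin{equation}\label{eq:adagrad}
\Delta(w_t^2)=(1+o(1))\,\gamma_t^2Z_t^2\|r_t\|^2
\end{equation}
and
\[
\Delta\|e_t\|^2=2h_t\langle e_t,r_t\rangle+(2+o(1))\,\Delta w_t/w_t .
\]
Substitute $\bar pe_t=\xi_t-r_t$ in the inner product, and multiply by $c_t=\frac12\bar p\gamma_tZ_tw_t$. Both $\Delta(w_t^2)$ and $Z_t\Delta w_t$ lie between $0$ and $\Delta(Z_t^2)$. Using \eqref{eq:adagrad} and $\gamma_t\to\gamma$, we obtain
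\begin{equation}\label{eq:onestep}
\Delta(w_t^2)-\gamma\bar pZ_t\Delta w_t=\gamma_t^2Z_t^2\langle\xi_t,r_t\rangle-c_t\Delta\|e_t\|^2+o(1)\,\Delta(Z_t^2).
\end{equation}

\emph{Step 2: the noise.} Let $\rho_t=\eps_t+\gamma_t^2\|e_t\|^2$, and let $D_t$ be either of the martingale differences
\[
\gamma_t^2\langle\xi_t,e_t\rangle,\qquad\gamma_t^2\big(\|\xi_t\|^2-\E_t\|\xi_t\|^2\big).
\]
By Hoeffding's lemma, $\sqrt{b_t}\,\xi_t$ is conditionally sub-Gaussian with a deterministic constant, so its squared norm is sub-exponential. In both cases there is a constant $C$ such that
\[
\E_te^{\lambda D_t}\le e^{C\lambda^2\eps_t\rho_t}\qquad\text{for }|\lambda|\le1/(C\eps_t).
\]
Fix $\delta\in(0,1)$ and $n$, and take $\lambda=\pm\delta/(C\eps_n)$. Since $\eps_t$ is nonincreasing, $\exp\sum_{n\le t<N}(\lambda D_t-|\lambda|\delta\rho_t)$ is a supermartingale in $N$. By the maximal inequality,
\begin{equation}\label{eq:ville}
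\Big|\sum_{n\le t<N}D_t\Big|\le\delta\Big(1+\sum_{n\le t<N}\rho_t\Big)\qquad\text{for all }N>n,
\end{equation}
except with probability $2e^{-\delta^2/(C\eps_n)}$. These probabilities are summable by \textbf{S.2}. So, almost surely, \eqref{eq:ville} holds for all large $n$.

Write $Z_t^2=Z_n^2+\sum_{n<i\le t}(Z_i^2-Z_{i-1}^2)$. All the terms are nonnegative, and \eqref{eq:ville} applies from each starting time $i\ge n$. This gives
\[
\Big|\sum_{n\le t<N}Z_t^2D_t\Big|\le\delta(Z_N^2+S_N),\qquad S_N:=\sum_{t<N}Z_t^2\rho_t .
\]
Now $S_N\to\infty$ by \textbf{S.2}, and $\delta$ is arbitrary. Hence
\begin{equation}\label{eq:weighted}
\sum_{t<N}Z_t^2D_t=o(Z_N^2+S_N).
\end{equation}

\emph{Step 3: summation.} Expand $\|r_t\|^2=\bar p^2\|e_t\|^2-2\bar p\langle\xi_t,e_t\rangle+\|\xi_t\|^2$. By \eqref{eq:var} and \eqref{eq:weighted}, for some $c>0$,
\[
\sum_{t<N}\gamma_t^2Z_t^2\|r_t\|^2\ge cS_N-o(Z_N^2+S_N).
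\]
The left side is $O(Z_N^2)$ by \eqref{eq:adagrad}. So $S_N=O(Z_N^2)$, and in particular $Z_N\to\infty$. Using \eqref{eq:var} and \eqref{eq:weighted} again,
\[
\sum_{t<N}\gamma_t^2Z_t^2\langle\xi_t,r_t\rangle=\bar pA_N+o(Z_N^2).
\]
The sequence $c_t$ is the product of a nonincreasing and a nondecreasing sequence. Its maximum and its total variation up to time $N$ are at most $\gamma_{t_0}Z_N^2$. Since $e_t\to0$, summation by parts gives $\sum_{t<N}c_t\Delta\|e_t\|^2=o(Z_N^2)$. Summing \eqref{eq:onestep} and dividing by $\bar p$ proves \eqref{eq:balance}.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

The proof uses two standard devices of stochastic approximation: perturbed test functions \cite{ky}, and Sard's theorem applied to a Lyapunov function \cite{benaim}.

\begin{proof}
\emph{Step 1: localization.} Work in the coordinates $(\theta,\mu)$, and put $\mu_t=\mu(\eta_t)$. For $\mu\in\mathcal O$ let $(\bt,v)$ be the optimum with that mean. Define $\varphi(\mu)=\Phi_\gamma(v)$ and, where this is finite,
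\[
\psi(\mu)=\nabla_v\Phi_\gamma(v),\qquad\Gamma=\nabla\varphi^\intercal\psi=\psi^\intercal G_{vv}^{-1}\psi .
\]
Then $\Gamma\ge0$, and $\Gamma$ vanishes exactly at the critical points. There is $\ell_0$ such that $\varphi(\mu_{t_0})\le\ell_0$ for all allowed starting points, provided that $R$ is below some $R_0$ when $a=0$. By Sard's theorem and Proposition \ref{prop:coercive}, the critical values of $\varphi$ form a closed null set. So every open interval contains a nondegenerate closed interval $[\ell_1,\ell_2]$ such that $\Gamma\ge\Gamma_0>0$ on $\{\ell_1\le\varphi\le\ell_2\}$. Call it a \emph{regular band}. Fix one with $\ell_1>\ell_0$, and let $K'=\{\varphi\le\ell_2\}$.

We next choose $\ell,c_0>0$ such that, for $V(\theta)\le\ell$, $\mu\in K'$ and large $t$,
\begin{equation}\label{eq:contract}
V\big(\theta-\gamma_tW(\eta)\nabla\LL(\theta)\big)\le(1-2c_0\gamma_t)V(\theta).
\end{equation}
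If $a>0$, take $\ell=2\max_{|z|\le R}V$. Then \eqref{eq:contract} holds because $\gamma_t\to0$, while $W\succeq cI$ and $|\nabla\LL|^2\ge cV$ on compact sets. If $a=0$, then $I-\gamma WH$ is a strict contraction in the norm given by $H$, uniformly on $\{\bt\}\times K'$. So \eqref{eq:contract} holds for small $\ell$, and we reduce $R_0$ until $V_{t_0}\le\ell/2$.

Let $\tau$ be the first time at which $V_t>\ell$ or $\mu_t\notin K'$. Since $g_t$ is bounded, the iterates up to and including time $\tau$ lie in a fixed compact set. On this set $V$ is comparable to $|z|^2$.

Put $\sigma=a+\kappa$. Put $\iota=a/2$ if $a>0$, and $\iota=\kappa/2$ if $a=0$. Fix an integer $j\ge2$ with $j\iota>1$ and $4^{-j}<\delta/2$, and let $k=2j$. We write $\|\cdot\|_j$ for the $L^j$ norm. Constants below do not depend on $t_0$, on the starting point or, when $a=0$, on $R\le R_0$. A quantity is called \emph{small} if it tends to zero as $t_0\to\infty$ and $\gamma_{t_0}R\to0$.

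\emph{Step 2: the classifier.} Let $\xi_t=g_t-\nabla\LL(\theta_t)$, so that $\E_t|\xi_t|^n\le C_nb_t^{-n/2}$ for every $n$. The Hessian of $V$ is bounded and $V\ge0$. Therefore $|\nabla V|^2\le CV$, $\|\nabla^2(V^k)\|\le CV^{k-1}$ and $V(\theta+h)\le C(V(\theta)+|h|^2)$. Expand $V^k$ around the deterministic step in \eqref{eq:contract}. The linear term has mean zero, so for $t<\tau$
\begin{align}
\E_tV_{t+1}^k&\le(1-2c_0\gamma_t)V_t^k+C\big(V_t^{k-1}\eps_t+\eps_t^k\big)\nonumber\\
&\le(1-c_0\gamma_t)V_t^k+C\gamma_tt^{-k\sigma}.\label{eq:moment}
\end{align}
The second line uses $\eps_t\le C\gamma_tt^{-\sigma}$ and Young's inequality. Hence $V_{t\wedge\tau}^k+C\sum_{i\ge t}\gamma_ii^{-k\sigma}$ is a nonnegative supermartingale, and
\begin{equation}\label{eq:exit}
\Pr(\tau<\infty,\ V_\tau>\ell)\le2^{-k}+\text{small}.
\end{equation}
Since $t\gamma_t\to\infty$, induction in \eqref{eq:moment} also gives, for large $t_0$,
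\begin{equation}\label{eq:fast}
\big\|\,|z_t|\mathbf 1_{t\le\tau}\big\|_{2k}\le C(\pi_t+t^{-\sigma/2}),\qquad
\pi_t=R\prod_{t_0\le i<t}(1-c_0\gamma_i)^{1/(2k)} .
\end{equation}
The $2k$-th powers are summable, so $z_t\to0$ almost surely on $\{\tau=\infty\}$. Also $\gamma_t\pi_t\le C(\pi_t-\pi_{t+1})$, so $\sum_t\gamma_t^2\pi_t\le C\gamma_{t_0}R$ is small.

\emph{Step 3: case (b).} By Proposition \ref{prop:step} and \eqref{eq:fast},
\[
\E\sum_{t<\tau}|\Delta\mu_t|\le C\sum_{t\ge t_0}(\eps_t+\gamma_t^2\pi_t),
\]
which is small when $2a+\kappa>1$. The set $\{\varphi\le\ell_0\}$ is at positive distance from the complement of $K'$. Markov's inequality and \eqref{eq:exit} now prove (b). From here on, $2a+\kappa\le1$.

\emph{Step 4: the mean motion.} Let $f$ be smooth on $\mathcal O$ and constant outside a compact subset of $\{\varphi<\infty\}$. We claim that, for $t<\tau$,
\begin{equation}\label{eq:slow}
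\Delta f(\mu_t)=-\tfrac12\eps_t(\nabla f^\intercal\psi)(\mu_t)+\Delta\chi_t+D_t+E_t .
\end{equation}
Here $\chi_t=0$ if $a>0$, and $|\chi_t|\le C|z_t|^2$ if $a=0$. The $D_t$ are martingale differences, $D_t=E_t=0$ for $t\ge\tau$, and
\begin{equation}\label{eq:errors}
\|D_t\|_j\le C(\eps_t+\gamma_t^2\pi_t),\qquad\|E_t\|_j\le C(\eps_tt^{-\iota}+\gamma_t^2\pi_t).
\end{equation}
Let $M(\mu)=\sum_i\partial_{\mu_i}f\;\partial_{v_i}W$, evaluated at the optimum with mean $\mu$, and write $M=M(\mu_t)$. Proposition \ref{prop:step} gives
\[
\Delta f(\mu_t)=-\tfrac12\gamma_t^2g_t^\intercal Mg_t+O\big(\gamma_t^2|g_t|^2(|z_t|+\gamma_t|g_t|)\big).
\]
Moreover $g_t=Hz_t+\xi_t+O(|z_t|^2)$ and $\E_t\xi_t\xi_t^\intercal=(\Sigma+O(|z_t|))/b_t$.

If $a>0$, it follows that
\[
\E_t\Delta f(\mu_t)=-\tfrac12\eps_t\tr(M\Sigma)+O\big(\gamma_t^2|z_t|^2+\eps_t|z_t|+\eps_t\gamma_t\big),
\]
and $\tr(M\Sigma)=\nabla f^\intercal\psi$.

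If $a=0$, the term quadratic in $z_t$ is no longer negligible. Change $\theta$ linearly so that $H=\Sigma=I$. With $W$ evaluated at the optimum with mean $\mu$, put
\[
A=I-\gamma W,\qquad Q(\mu)=\sum_{i\ge0}A^iMA^i,\qquad\chi_t=\tfrac12\gamma^2z_t^\intercal Q(\mu_t)z_t .
\]
Since $\|A\|<1$ on the compact support of $M$, the function $Q$ is smooth with compact support. It satisfies $Q-AQA=M$. We have
\[
z_{t+1}=Az_t-\gamma W\xi_t+O(|z_t|^2+|z_t||\xi_t|),\qquad\Delta Q(\mu_t)=O(|g_t|^2).
\]
The terms $z_t^\intercal Mz_t$ therefore cancel in $\Delta f-\Delta\chi$, leaving
\[
\E_t[\Delta f(\mu_t)-\Delta\chi_t]=-\tfrac12\eps_t\tr(M+\gamma^2QW^2)+O\big(|z_t|^3+b_t^{-3/2}\big).
\]
As $A$ commutes with $W$, the trace equals
\[
\tr\Big(M\big(I+\gamma^2W^2(I-A^2)^{-1}\big)\Big)=\tr\Big(M\big(I-\tfrac\gamma2W\big)^{-1}\Big)=\nabla f^\intercal\psi .
\]

In both cases let $E_t$ be the remainder in the conditional mean, and let $D_t$ be $\Delta f-\Delta\chi$ minus its conditional mean. We have $|\Delta f-\Delta\chi|\le C\gamma_t^2(|z_t|^2+|\xi_t|^2)$. So \eqref{eq:errors} follows from \eqref{eq:fast}.

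\emph{Step 5: accumulated errors.} Split time into consecutive blocks $I$ with $1\le\sum_{t\in I}\eps_t\le2$. Let $\omega_I$ be the largest absolute sum of $\Delta\chi_t+D_t+E_t$ over a subinterval of $I\cap[t_0,\tau)$. Suppose that $I$ begins at time $n$. By the Burkholder--Davis--Gundy and Minkowski inequalities, the contribution of $D_t+E_t$ to $\|\omega_I\|_j$ is at most
\[
C\Big(\sum_{t\in I}\|D_t\|_j^2\Big)^{1/2}+\sum_{t\in I}\|E_t\|_j\le C\Big(n^{-\iota}+\sum_{t\in I}\gamma_t^2\pi_t\Big).
\]
The terms $\Delta\chi_t$ telescope. They occur only when $a=0$, and they contribute at most $C\sum_t(\pi_t^{2j}+t^{-j\kappa})$ to $\E\sum_I\omega_I^j$. Hence
\[
\E\sum_I\omega_I^j\le C\Big(\sum_{n\ge t_0}n^{-j\iota}+(\gamma_{t_0}R)^j\Big),
\]
which is finite and small. Let $\omega^{(n)}$ be the supremum of $\omega_I$ over the blocks that meet $[n,\infty)$. Then $\omega^{(t_0)}$ is small in probability, and $\omega^{(n)}\to0$ almost surely. For $n\le N\le\tau$, equation \eqref{eq:slow} gives
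\begin{equation}\label{eq:track}
\Big|f(\mu_N)-f(\mu_n)+\frac12\sum_{n\le t<N}\eps_t(\nabla f^\intercal\psi)(\mu_t)\Big|\le\omega^{(n)}\Big(2+\sum_{n\le t<N}\eps_t\Big).
\end{equation}

\emph{Step 6: case (a).} Take $f=\vartheta\circ\varphi$, where $\vartheta$ is smooth and nondecreasing, equal to the identity up to $\ell_2+1$, and constant beyond $\ell_2+2$. Suppose that $\tau<\infty$ and $\mu_\tau\notin K'$. Let $n<\tau$ be the last time with $\varphi(\mu_n)\le\ell_1$. Then \eqref{eq:track} gives
\[
\ell_2-\ell_1\le3\omega^{(n)}+\big(\omega^{(n)}-\tfrac12\Gamma_0\big)\sum_{n<t<\tau}\eps_t .
\]
This is impossible if $\omega^{(n)}<\min\{\Gamma_0/2,(\ell_2-\ell_1)/3\}$. Together with \eqref{eq:exit}, this shows that $\Pr(\tau=\infty)\ge1-\delta$.

On $\{\tau=\infty\}$ we have $\omega^{(n)}\to0$, so the same inequality shows that $\varphi(\mu_t)$ crosses each regular band upwards only finitely often. Thus $\varphi(\mu_t)$ converges. By \eqref{eq:track}, $\sum_{n\le t<N}\eps_t\Gamma(\mu_t)\to0$ as $n\to\infty$, uniformly over the windows with $\sum_{n\le t<N}\eps_t\le1$. Next apply \eqref{eq:track} to a function $f$ equal to $\Gamma$ on $K'$. On the same windows,
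\[
|\Gamma(\mu_N)-\Gamma(\mu_n)|\le C\sum_{n\le t<N}\eps_t+o(1).
\]
These two facts, with $\eps_t\to0$ and $\sum\eps_t=\infty$, force $\Gamma(\mu_t)\to0$. As $\theta_t\to\bt$, the claims on $\Phi_\gamma(v_t)$ and on the accumulation points follow.

Finally, $\Delta\theta_t\to0$ implies $\gamma_tg_t\to0$, and hence $\Delta\eta_t\to0$. The set of accumulation points is therefore connected. It is a single point if the critical points are isolated.
\end{proof}

\section{Proof of Proposition \ref{prop:risk}}\label{app:risk}

\begin{proof}
Put $W_t=W(\zeta_t)$, $W=W(\zeta)$, $S_N=\sum_{t<N}\gamma_t^2$ and $C_N=\sum_{t<N}\gamma_tz_tz_t^\intercal$. Sum the identity
\[
\Delta(z_tz_t^\intercal)=-\gamma_t\big(W_tg_tz_t^\intercal+z_tg_t^\intercal W_t\big)+\gamma_t^2W_tg_tg_t^\intercal W_t
\]
over $t<N$. On the event considered, the left side stays bounded. Replacing each term on the right by its conditional mean changes the sum by a martingale transform whose predictable quadratic variation is $O(S_N)$. By the martingale strong law, the change is $o(S_N)$. Since $\E_tg_t=Hz_t+o(|z_t|)$ and $\E_tg_tg_t^\intercal\to\Sigma$,
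\[
WHC_N+C_NHW=S_NW\Sigma W+o(S_N+\tr C_N).
\]
Multiply by $W^{-1}$ and take the trace. This gives $\tr(HC_N)/S_N\to\frac12\tr(W\Sigma)$. The result follows from $V_t=(\frac12+o(1))z_t^\intercal Hz_t$.
\end{proof}

\end{appendices}

\end{document}
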